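\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\NN{\mathcal N}
\def\II{\mathcal I}
\def\KL{\mathrm{KL}}

\begin{document}
\title[Gaussian reduction in case control studies]{Gaussian reduction and variable selection in case control studies via randomized filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variable selection has an exact theory in the Gaussian linear model. We show that this theory is also available for case-control data with many covariates. A sample of $N$ subjects with $M$ covariates can be converted into a weighted Gaussian linear regression whose slopes are the log odds ratios. The error in total variation is smaller than any prescribed power of $N$, and an arbitrarily small fraction of the Fisher information is lost. For bounded, well conditioned covariates and bounded log odds, $M$ may be of order $N/\log^2N$. We assume neither sparsity nor a model for the covariates. Earlier Gaussian approximations of this kind require $M^2=o(N)$. As consequences we obtain normality of an estimator of the entire coefficient vector and finite sample control of the false discovery rate. We also prove that the conversion can be reversed for fixed designs, and that it is impossible when $M$ is a large multiple of $N/\log N$. The construction is a Kalman filter whose precision has random increments of both signs.
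\end{abstract}
\maketitle

\section{Introduction}

A case-control study compares subjects who have a disease with subjects who do not, in order to learn which of $M$ candidate variables matter and by how much. For a Gaussian response both questions have exact answers at every sample size. For a binary response one relies on normal approximations, and these break down once $M$ exceeds the square root of the sample size. We show that the breakdown comes from the usual estimators. The data themselves contain a Gaussian linear model, with almost all of their information, until $M$ is within logarithmic factors of the sample size.

We observe two independent samples, of $n_0$ controls and $n_1$ cases:
\begin{equation}\label{retro}
X^j_1,\dots,X^j_{n_j}\ \text{ i.i.d. with density } f_j,\qquad j=0,1 .
\end{equation}
The dominating measure is arbitrary. Each vector has $d=M+1$ components, the first of which equals 1, and we let $N=n_0+n_1$. The logistic model for the disease amounts to
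\begin{equation}\label{model}
\frac{n_1f_1(x)}{n_0f_0(x)}=\exp(\theta'x),\qquad \theta=(\delta,\beta)\in\RR\times\RR^M .
\end{equation}
The odds ratio relative to a reference profile $x_0$ is $R(x)=\exp\theta'(x-x_0)$, and the set of relevant variables is $I^*=\{j:\beta_j\ne0\}$. Let $Q$ be the law with density $(n_0f_0+n_1f_1)/N$. We write $\sigma(t)=e^t/(1+e^t)$, $V=\sigma(1-\sigma)$ and
\[
\Sigma=\int xx'\,dQ,\qquad \II=N\int V(\theta'x)\,xx'\,dQ .
\]
For fixed $M$, two facts are classical.

\medskip
\noindent(1) The logistic regression estimator of $\beta$ is asymptotically normal, with covariance given by the corresponding block of $\II^{-1}$; see Prentice and Pyke (1979).

\medskip
\noindent(2) This covariance is the efficiency bound; see Breslow, Robins and Wellner (2000).

\medskip
Bunea and Barbu (2009) studied large $M$ under the scheme (\ref{retro}). They analyzed the $\ell_1$ penalized likelihood when $|I^*|$ is below $\sqrt N$ by logarithmic factors, and they replaced the distributional statement (1) by consistency of the odds ratio and of the selected set. Our aim is to restore (1) for the whole vector, in a form strong enough to cover every selection procedure at once.

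The known Gaussian approximations of a whole vector or experiment stop at $M\approx\sqrt N$. Portnoy (1988) showed that maximum likelihood in exponential families needs $M^2=o(N)$ in general. The bound of Carter (2002) on the Le Cam distance between multinomial and normal experiments has the same limitation. Grama and Nussbaum (1998) treat generalized linear models under smoothness assumptions. For a single functional one can go further: the jackknife reaches dimension about $N^{2/3}$ (Lin et al., 2024), and higher order corrections reach any power of $N$ below one (Koltchinskii and Li, 2023). These results do not describe the joint law of all the coordinates, on which selection depends. Sur and Cand\`es (2019) allow $M$ proportional to $N$, for Gaussian covariates. The case-control knockoffs of Barber and Cand\`es (2019) require a known covariate distribution.

Under bounds on the leverages and the log odds, we prove the following.

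\medskip
\noindent(I) If $M\le cN/\log^2N$, the binary outcomes can be replaced by computable responses that satisfy
\[
Z_i=\theta'X_i+\xi_i/\sqrt{\omega_i},\qquad \xi_i\ \text{ i.i.d. }\NN(0,1),
\]
simultaneously for all retained subjects, outside an event of polynomially small probability. The weights $\omega_i$ are known, and $\sum\omega_iX_iX_i'\succeq(1-\varepsilon)\II$. Every finite sample guarantee for the Gaussian linear model with bounded loss therefore transfers to case-control data.

\medskip
\noindent(II) For a fixed design, a Gaussian observation with $1+\varepsilon$ times the information can be converted back into the binary outcomes.

\medskip
\noindent(III) No conversion as in (I) exists when $M\ge CN/\log N$.

\medskip
Several ingredients have precedents. Brennan, Bresler and Huleihel (2018) and Lou, Bresler and Pananjady (2024) map single observations to Gaussian ones with high accuracy, at the price of a logarithmic factor in the noise level. Our update resembles the extended Kalman filter of Fahrmeir (1992), which is only approximately Gaussian. We draw latent variables given a sufficient statistic, as in data thinning (Dharamshi et al., 2025). The fact that an auxiliary experiment can make a comparison of experiments possible appears in Mu et al.\ (2021). Our pilot estimator combines outcome dependent thinning, as in Fithian and Hastie (2014), with symmetric trimming, as in Powell (1986). The main new ingredients are a representation of a Bernoulli variable through Gaussians with variances of both signs, and an entropy argument that lets the filter start without any Gaussian observation.

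Section 2 describes the filter. Section 3 states (I), and Section 4 applies it to the odds ratio and to variable selection. Section 5 contains (II) and (III), and Section 6 concludes. The proofs are in the Appendix.

\section{A randomized filter for binary responses}

In this section $x_1,\dots,x_N$ are fixed vectors spanning $\RR^d$, with $N\ge2$. The outcomes $Y_i$ are independent, and
\begin{equation}\label{fixed}
\PP(Y_i=1)=\sigma(\theta'x_i),\qquad \max_i|\theta'x_i|\le B .
\end{equation}
We denote the largest leverage by $h=\max_ix_i'(\sum_jx_jx_j')^{-1}x_i$, the Euclidean norm by $|\cdot|$, and the $\NN(0,t)$ density by $\varphi_t$.

Suppose that we hold an exactly Gaussian estimator of $\theta$, and wish to absorb one more binary outcome while keeping it Gaussian. We let the gain in precision be random. It usually equals the Fisher information of the outcome, and occasionally it is large and negative. The next identity supplies its law.

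\begin{lemma}\label{mix}
Let $0<p<1$, $v=p(1-p)$ and $\Psi(z)=pe^{(1-p)z}+(1-p)e^{-pz}$. Let $0<b\le1/10$. Let $\tau$ be zero with probability $1-100b^3$, and exponential with rate $b^2/2$ otherwise. For each choice of sign there is a random variable $m$, with $|m|\le b\tau$, such that $w=\pm v-\tau$ satisfies
\[
\EE\exp(mz+wz^2/2)=\Psi(z)^{\pm1}\qquad\text{for all complex }|z|\le b/4 .
\]
\end{lemma}

Fix a large number $L$. Let $\Pi^\pm$ be the law of $(\tau,m)$ restricted to $\{\tau\le L/4\}$, without renormalization.

\medskip
\noindent{\bf The Forward Step.} Given $a\in\RR$, $t\ge L$, $p$ and $Y\in\{0,1\}$:
\begin{enumerate}
\item[1.] Put $y=ta+Y-p$. If $|y|>bt/8$, replace $y$ by a uniform draw from $[-1,1]$.
\item[2.] Draw $(\tau,m)$ from the law proportional to $\varphi_{t+w}(y-m)\,\Pi^+(d\tau,dm)$, where $w=v-\tau$.
\item[3.] Return $w$ and $\tilde a=(y-m)/(t+w)$.
\end{enumerate}

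\noindent{\bf The Reverse Step.} Given $a\in\RR$, $t\ge L$ and $p$:
\begin{enumerate}
\item[1.] Put $y=ta$. If $|y|>bt/8$, replace $y$ by a uniform draw from $[-1,1]$.
\item[2.] With $w=-v-\tau$, draw $(Y,\tau,m)$ from the law proportional to
\[
p^Y(1-p)^{1-Y}\varphi_{t+w}(y-Y+p-m)\,\Pi^-(d\tau,dm).
\]
\item[3.] Return $Y$, $w$ and $\tilde a=(y-Y+p-m)/(t+w)$.
\end{enumerate}

For real $u$, let $p_u=\sigma(\sigma^{-1}(p)+u)$. We define the \emph{ideal law} of the output as follows. The pair $(\tau,m)$ has law proportional to $e^{mu+wu^2/2}\Pi^\pm$, and given this pair $\tilde a\sim\NN(u,1/(t+w))$. For the Reverse Step, $Y$ is in addition an independent Bernoulli$(p_u)$ variable.

\begin{lemma}\label{step}
There are $c,C,L_0>0$, depending only on $b$, such that both steps have the following properties for $t\ge L\ge L_0$.

(i) For every input, $\EE\exp\{\lambda(\tau-3200b)\}\le1$, where $\lambda=b^2/8$.

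(ii) Let $|u|\le b/32$ and $a\sim\NN(u,1/t)$. In the Forward Step, let $Y$ be an independent Bernoulli$(p_u)$ variable. Then the joint law of the output and of $(\tau,m)$ is at most $1+\eta$ times the ideal law, where $\eta=Ce^{-cL}$.
\end{lemma}

Part (ii) requires a pilot estimator that is accurate at every design point. Let $\mathcal P$ be a subset of the subjects, let $s_i=2Y_i-1$, and let $E_i$ be independent exponential variables with mean 2. Put
\[
\psi(t)=\mathrm{sign}(t)\min\{(|t|-1)_+,6\},\qquad\psi_+=\max(\psi,0).
\]
Let $\theta_0$ be a solution of
\begin{equation}\label{piloteq}
\sum_{i\in\mathcal P}s_ix_i\,\psi_+(E_i-B-s_i\theta_0'x_i)=0,
\end{equation}
or zero if there is none. This is the first order condition of a convex problem, namely a support vector machine with random margins.

\begin{lemma}\label{pilot}
Suppose that $\sum_ix_ix_i'=I$ and $\frac\rho2I\preceq\sum_{i\in\mathcal P}x_ix_i'\preceq2\rho I$. For $0<r<1$ there are $c,C>0$, depending only on $B,\rho,r$, such that
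\[
\PP\Big(\max_{i\le N}|(\theta_0-\theta)'x_i|>r\Big)\le CNe^{-c/h}.
\]
\end{lemma}

We can now give the procedure. Its constants are $0<\varepsilon\le1/8$ and
\begin{equation}\label{const}
v_*=V(B+1),\qquad\rho=\varepsilon v_*,\qquad b=\rho/3200,\qquad L=\lceil C_1\log N\rceil ,
\end{equation}
with $C_1$ large. After a linear change of coordinates we may assume that $\sum_ix_ix_i'=I$, so that $|x_i|^2\le h$. Let $\mathbf X$ be the matrix with rows $x_i'$.

\medskip
\noindent{\bf The Randomized Filter.}
\begin{enumerate}
\item[1.] Using the design only, split the subjects into a pilot block, $L$ burn-in blocks and a final block. The matrix $\sum x_ix_i'$ must have its eigenvalues in $[\rho/2,2\rho]$ for the pilot block, and in $[\rho/(2L),2\rho/L]$ for each burn-in block.
\item[2.] Compute $\theta_0$ on the pilot block. For all $i$ put $p_i=\sigma(\theta_0'x_i)$, $v_i=V(\theta_0'x_i)$ and $\omega_i=(1-2\varepsilon)v_i$. Let $J=\sum_{i\le N}\omega_ix_ix_i'$.
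\item[3.] Set $K=K_0=2LhI$ and draw $G\sim\NN(0,K_0^{-1})$.
\item[4.] Go through the remaining blocks in order. For each subject with $x_i\neq0$, apply the Forward Step to $a=x_i'G$, $t=1/(x_i'K^{-1}x_i)$, $p_i$ and $Y_i$. Then update
\begin{equation}\label{update}
G\leftarrow G+t(\tilde a-a)K^{-1}x_i,\qquad K\leftarrow K+wx_ix_i' .
\end{equation}
\item[5.] After each burn-in block, add independent $\NN(0,K_0^{-1}-K^{-1})$ noise to $G$ and reset $K$ to $K_0$.
\item[6.] After the final block, add independent $\NN(0,J^{-1}-K^{-1})$ noise to $G$. Return the weights and $Z=\mathbf X(\theta_0+G)+e$, where $e$ is an independent centered Gaussian vector with covariance $\mathrm{diag}(1/\omega_i)-\mathbf XJ^{-1}\mathbf X'$.
\end{enumerate}
The filter \emph{aborts}, returning the weights and $Z=0$, if $t\ge L$ fails in Step 4, if $K\succeq2K_0$ fails in Step 5, or if $K\succeq J$ fails in Step 6.

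\medskip
\noindent{\it Remark.} The vector $G$ is meant to have law $\NN(\theta-\theta_0,K^{-1})$, which is false at Step 3. Each burn-in block at least doubles $K$, with almost no increase in the relative entropy from this target. Step 5 then gives up the precision just gained, and in doing so halves the relative entropy. We need about $\log N$ such blocks, each with about $d\log N$ subjects when $h\approx d/N$. This is the origin of the factor $\log^2N$.

\section{Gaussian reduction of case-control data}

We say that covariates $X_i$, positive weights $\omega_i$ and responses $Z_i$ form a \emph{Gaussian regression up to $\kappa$} if their joint law changes by at most $\kappa$ in total variation when the responses are replaced by
\begin{equation}\label{gauss}
Z_i^*=\theta'X_i+\xi_i/\sqrt{\omega_i}.
\end{equation}
Here the $\xi_i$ are i.i.d.\ $\NN(0,1)$ and independent of all covariates and weights. Equivalently, the two can be coupled so that $Z=Z^*$ with probability at least $1-\kappa$.

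Our central result concerns an arbitrary fixed design.

\begin{theorem}\label{main}
For $B,\gamma>0$ and $0<\varepsilon<1$ there is $c>0$ such that the following holds whenever $h\le c/\log^2N$. For every $\theta$ satisfying (\ref{fixed}), the Randomized Filter, run with constants depending only on $B,\gamma,\varepsilon$, returns a Gaussian regression up to $N^{-\gamma}$. With probability at least $1-N^{-\gamma}$,
\[
(1-\varepsilon)V(\theta'x_i)\le\omega_i\le V(\theta'x_i)\qquad\text{for all }i .
\]
\end{theorem}

For the sampling scheme (\ref{retro}) we use one assumption.

\medskip
\noindent{\it Assumption 1.} The matrix $\Sigma$ is invertible and, for $Q$-almost every $x$,
\[
\text{(i)}\ \ x'\Sigma^{-1}x\le D,\qquad\qquad\text{(ii)}\ \ |\theta'x|\le B .
\]

\noindent{\it Remark.} If the covariates are bounded and the eigenvalues of $\Sigma$ are bounded below, then (i) holds with $D$ of order $M$. The covariates may be discrete and dependent, as genotypes are. Part (ii) says that cases and controls overlap. It bounds the linear predictor, whereas Bunea and Barbu (2009) bound each coefficient separately.

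\begin{theorem}\label{cc}
For $B,\gamma>0$ and $0<\varepsilon<1$ there are $c>0$ and a randomized procedure, depending only on these three numbers, with the following property. Under (\ref{retro}), (\ref{model}) and Assumption 1, if
\[
D\le cN/\log^2N,
\]
the procedure retains at least $(1-\varepsilon)N$ subjects and gives them weights and responses that form a Gaussian regression up to $N^{-\gamma}$. With probability at least $1-N^{-\gamma}$,
\[
J=\sum_i\omega_iX_iX_i'\succeq(1-\varepsilon)\II .
\]
\end{theorem}

When $D\log^2N/N\to0$, one may let $\varepsilon$ tend to zero slowly. The information bound in (2) is then attained in all directions at once.

\section{The odds ratio and variable selection}

Let $\widehat\theta=J^{-1}\sum_i\omega_iX_iZ_i$ be the weighted least squares estimator, and let $\widehat R(x)=\exp\widehat\theta'(x-x_0)$. Both may be defined arbitrarily if $J$ is singular.

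\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{cc}, the following hold.

(i) The law of $J^{1/2}(\widehat\theta-\theta)$ is within $2N^{-\gamma}$ of $\NN(0,I_d)$ in total variation.

(ii) Let $\mathcal X\ni x_0$ be a fixed set of at most $N^\gamma$ profiles with $x'\Sigma^{-1}x\le D$. With probability at least $1-3N^{-\gamma}$,
\[
\max_{x\in\mathcal X}\big|\widehat R(x)/R(x)-1\big|\le C\sqrt{D\log N/N},\qquad C=C(B,\gamma,\varepsilon).
\]

(iii) Let $\widehat I$ be any selection rule applied to $(X_i,\omega_i,Z_i)_i$, for instance the Lasso with a data driven tuning parameter. Its law is within $N^{-\gamma}$ of its law in the model (\ref{gauss}). In particular, this is true of $\PP(\widehat I=I^*)$.

(iv) The fixed design knockoff$+$ filter at level $\alpha$, applied to the weighted regression, selects a set $\widehat I$ with
\[
\EE\,\frac{|\widehat I\setminus I^*|}{|\widehat I|\vee1}\le\alpha+2N^{-\gamma}.
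\]
\end{corollary}

Part (i) extends the normality statement (1) to dimension $N/\log^2N$. Part (iv) needs no knowledge of the covariate distribution, no incoherence condition and no lower bound on the nonzero coefficients. Other exact results, such as the post-selection intervals of Lee et al.\ (2016), transfer in the same way.

\medskip
\noindent{\it Remark.} If $M>N$, one can first screen the variables on a separate group of subjects. Whenever the retained set contains $I^*$, the retained covariates satisfy (\ref{model}) with the same nonzero slopes. Theorem \ref{cc} then applies, with Assumption 1 imposed on them alone.

\section{Optimality of the reduction}

The next result is a converse to Theorem \ref{main}.

\begin{theorem}\label{conv}
For $B,\gamma>0$ and $0<\varepsilon<1$ there is $c>0$ such that the following holds for every fixed design with $h\le c/\log N$ and every positive definite matrix $P$. There is a Markov kernel from $\RR^d$ to $\{0,1\}^N$ that maps $\NN(\theta,P^{-1})$ to within $N^{-\gamma}$ of the law of $(Y_1,\dots,Y_N)$ in total variation, for every $\theta$ satisfying (\ref{fixed}) and
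\[
P\succeq(1+\varepsilon)\sum_iV(\theta'x_i)x_ix_i' .
\]
\end{theorem}

Thus, for all decision problems with bounded loss, logistic regression lies between the Gaussian models with $1-\varepsilon$ and $1+\varepsilon$ times its information. The allowance $\varepsilon$ distinguishes this statement from asymptotic equivalence in the strict sense.

The range of dimensions in Theorem \ref{cc} cannot be enlarged by more than one logarithmic factor. We show this with the moment matching method of Jiao et al.\ (2015) and Wu and Yang (2016).

\begin{theorem}\label{lower}
Let $n_0=n_1=n$ and $B>0$. Consider the models (\ref{model}) with covariates in $\{-1,1\}^M$, $\Sigma\succeq I/2$ and $|\theta'x|\le B$ almost surely. There is $C=C(B)$ such that, for large $n$ and $M\ge Cn/\log n$, every randomized estimator satisfies
\[
\PP\big(|\widehat\beta_1-\beta_1|\ge n^{-1/4}\big)\ge1/3
\]
in one of these models.
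\end{theorem}

These models satisfy Assumption 1 with $D=2d$. The conclusion of Theorem \ref{cc} would give an estimator of $\beta_1$ with error $O_P(n^{-1/2})$ uniformly over them, so no procedure can achieve that conclusion.

\section{Conclusions}

\noindent1. A case-control study with up to $cN/\log^2N$ covariates can be analyzed as a Gaussian linear model, at an arbitrarily small cost in information. Since the approximation is in total variation, it covers estimation, selection and inference after selection together.

\medskip
\noindent2. The reduction is constructive. It solves one convex problem and then makes one pass through the data, with a rank one update and a two-dimensional random draw for each subject. Our constants are far too conservative for direct use, and we have not studied the procedure numerically.

\medskip
\noindent3. The reduction is impossible beyond $CN/\log N$ covariates. We do not know where the threshold lies between $N/\log^2N$ and $N/\log N$.

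\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We write $\KL$ for relative entropy and use four known results.

\medskip
\noindent{\it Fact 1} (Tropp, 2012). Let $A_i$ be independent positive semidefinite $d\times d$ matrices. Suppose that $S=\sum\EE A_i$ is invertible and $A_i\preceq\kappa S$. For $0<\varepsilon\le1$, we have $(1-\varepsilon)S\preceq\sum A_i\preceq(1+\varepsilon)S$ except with probability $2de^{-\varepsilon^2/(3\kappa)}$.

\medskip
\noindent{\it Fact 2} (Tropp, 2011). If $A_i$ are bounded, adapted, symmetric $d\times d$ matrices with $\EE(e^{A_i}\mid\text{past})\preceq I$, then $\PP(\sup_j\lambda_{\max}(\sum_{i\le j}A_i)\ge x)\le de^{-x}$.

\medskip
\noindent{\it Fact 3} (Maurey, 1991). For a standard Gaussian vector $\xi$ and a Borel set $A$, $\PP(\xi\in A)\,\PP(\mathrm{dist}(\xi,A)\ge x)\le e^{-x^2/4}$.

\medskip
\noindent{\it Fact 4} (entropy decay for the Ornstein--Uhlenbeck semigroup; Bakry, Gentil and Ledoux, 2014, Chapter 5). For every law $\nu$,
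\[
\KL\big(\nu*\NN(0,S)\,\|\,\NN(\mu,2S)\big)\le\tfrac12\KL\big(\nu\,\|\,\NN(\mu,S)\big).
\]

\medskip
\noindent{\bf Proof of Lemma \ref{mix}.}
For $|z|\le1/2$ we have $|\Psi(z)-1|\le e^{1/2}-3/2<0.15$. Hence $F(z)=\{\Psi(z)e^{-vz^2/2}\}^{\pm1}$ is analytic and bounded by 2 on this disc. Since $\log\Psi(z)=vz^2/2+O(z^3)$, we can write
\[
F(z)=1+\sum_{k\ge3}F_kz^k,\qquad F_k\in\RR,\quad|F_k|\le2^{k+1}.
\]
Let $q=100b^3$. For $b\le1/10$ we get $\sum_{k\ge3}(k+1)|F_k|b^k\le85b^3\le q$.

Let $U_k$ be the Chebyshev polynomials of the second kind. They are orthonormal for the semicircle law $\nu$ on $[-1,1]$, they satisfy $|U_k|\le k+1$ there, and $\sum_kU_k(r)x^k=(1-2rx+x^2)^{-1}$ for $|x|<1$. The function
\[
\pi(r)=q+\sum_{k\ge3}F_kb^kU_k(r)
\]
is therefore nonnegative, with $\int\pi\,d\nu=q$. Draw $r$ from $\pi\nu/q$, independently of $\tau$, and set $m=b\tau r$. For $|z|\le b/4$ the real part of $b^2-2brz+z^2$ is at least $7b^2/16$. Integrating over $\tau$ and then using orthonormality gives
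\[
\EE e^{mz-\tau z^2/2}=1-q+\int\frac{b^2\,\pi(r)}{b^2-2brz+z^2}\,\nu(dr)=F(z).
\]
It remains to multiply by $e^{\pm vz^2/2}$. $\blacksquare$

\bigskip
\noindent{\bf Proof of Lemma \ref{step}.}
Let $\Lambda(z)=\int e^{mz+wz^2/2}\,d\Pi^\pm$. For $|z|\le b/4$, the integrand in the previous proof decays at least as fast as $e^{-7b^2\tau/32}$. Therefore
\begin{equation}\label{trunc}
|\Lambda(z)-\Psi(z)^{\pm1}|\le Ce^{-cL},\qquad|z|\le b/4 .
\end{equation}
Take $L_0\ge32/b$. Then $w\ge-t/2$ on the support of $\Pi^\pm$, and the value of $y$ used in the draw always satisfies $|y|\le bt/8$. Fix such a $y$. Put $z=y/t$ and $\zeta=z+\mathrm i\xi/\sqrt t$, where $\xi\sim\NN(0,1)$. Fourier inversion along the vertical line through $z$ gives, for every real $m$ and $w\ge-t/2$,
\begin{equation}\label{inv}
\varphi_{t+w}(y-m)=\varphi_t(y)\,\EE e^{m\zeta+w\zeta^2/2}\le\sqrt2\,\varphi_t(y)\,e^{mz+wz^2/2}.
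\end{equation}
The inequality follows by taking the modulus inside the expectation.

Let $g(y)$ be the normalizing constant of the draw. Let $f$ be the density of $y$ before replacement, in the setting of (ii) with $u=0$. By (\ref{inv}),
\[
\Big(\frac{f(y)}{\varphi_t(y)},\frac{g(y)}{\varphi_t(y)}\Big)=
\begin{cases}\big(\EE\Psi(\zeta),\ \EE\Lambda(\zeta)\big)&\text{in the Forward Step,}\\
\big(1,\ \EE[\Psi(\zeta)\Lambda(\zeta)]\big)&\text{in the Reverse Step.}\end{cases}
\]
When $|\xi|\le b\sqrt t/8$ we have $|\zeta|\le b/4$, so (\ref{trunc}) applies. For all $\xi$ we have $|\Psi(\zeta)|\le C$ and $|\Lambda(\zeta)|\le Ce^{\xi^2/4}$, so the remaining values of $\xi$ contribute at most $Ce^{-ct}$. Jensen's inequality gives $f\ge e^{-1/(2t)}\varphi_t$. Thus, for $L_0$ large,
\begin{equation}\label{ratio}
|f(y)/g(y)-1|\le Ce^{-cL}\quad\text{and}\quad g(y)\ge0.9\,\varphi_t(y),\qquad|y|\le bt/8 .
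\end{equation}

\medskip
\noindent{\it Proof of (i).} We have $mz\le b^2\tau/8$, $w\le1/4$ and $\Psi(z)e^{z^2/8}\le1.01$. By (\ref{inv}) and (\ref{ratio}), the density of the drawn $\tau$ on $(0,\infty)$ is at most
\[
\frac{1.01\sqrt2}{0.9}\,e^{b^2\tau/8}\cdot50b^5e^{-b^2\tau/2}\le100b^5e^{-b^2\tau/4}.
\]
Hence $\EE e^{\lambda\tau}\le1+400b^3\le e^{3200b\lambda}$.

\medskip
\noindent{\it Proof of (ii).} Under the ideal law, define $y$ by inverting the formula for $\tilde a$. In the Forward Step, $(\tau,m,y)$ then has law
\[
\Lambda(u)^{-1}e^{uy-tu^2/2}\,\varphi_{t+w}(y-m)\,\Pi^+(d\tau,dm)\,dy .
\]
In the Reverse Step, the law of $(Y,\tau,m,y)$ is likewise $\{\Psi(u)\Lambda(u)\}^{-1}e^{uy-tu^2/2}\,dy$ times the measure used in the draw. In both cases the ideal conditional law given $y$ is exactly that of the draw. It is therefore enough to compare the laws of $y$.

The ideal density $g_u$ is proportional to $e^{uy-tu^2/2}g(y)$, with the normalizing constant just displayed. The actual density $f_u$ before replacement is proportional to $e^{uy-tu^2/2}f(y)$, with constant $\Psi(u)$ in the Forward Step and 1 in the Reverse Step. By (\ref{trunc}) and (\ref{ratio}), $f_u\le(1+Ce^{-cL})g_u$ on $|y|\le bt/8$.

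Replacement removes the mass outside this interval and spreads it over $[-1,1]$. Since $t|u|+1\le bt/16$, that mass is at most $2e^{-b^2t/512}$. On $[-1,1]$ we have $g_u\ge ct^{-1/2}e^{-b^2t/2048}$. The added density is thus at most $Ce^{-cL}g_u$. $\blacksquare$

\bigskip
\noindent{\bf Proof of Lemma \ref{pilot}.}
All sums run over $\mathcal P$. Let $T_i=E_i-B-s_i\theta'x_i$. For $t\ge0$ and $s=\pm1$ we have $t+B+s\theta'x_i\ge0$, and so
\[
\PP(s_i=s,\ T_i>t)=\sigma(s\theta'x_i)\,e^{-(t+B+s\theta'x_i)/2}=\frac{e^{-(t+B)/2}}{2\cosh(\theta'x_i/2)} .
\]
This does not depend on $s$. The independent variables $W_i=s_i\min\{(T_i)_+,8\}$ are therefore symmetric. Their laws dominate a constant multiple of Lebesgue measure on $[-8,8]$, so their quantile functions are Lipschitz. Hence $W$ can be represented as a $C$-Lipschitz image of a standard Gaussian vector $\xi$.

Checking the cases $T_i\le0$, $0<T_i\le8$ and $T_i>8$ shows that
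\begin{equation}\label{same}
s_i\psi_+(T_i-s_it)=\psi(W_i-t),\qquad|t|\le1 .
\end{equation}
Let $\chi(t)=\mathrm{sign}(t)(|t|-1)_+$, and consider the auxiliary equation
\begin{equation}\label{oracle}
\sum x_i\{\psi(W_i-x_i'u)-\chi(x_i'u)\}=0 .
\end{equation}
Its solutions are the minimizers of a coercive convex function. Let $u(W)$ be the one of least norm. Then $u(-W)=-u(W)$, so $u(W)$ has a symmetric law.

Call $i$ \emph{good} if $3.5\le|W_i|\le4.5$. Let $\mathcal G$ be the set of $W$ for which $\sum_{i\text{ good}}x_ix_i'\succeq c_1I$. For small $c_1$, Fact 1 gives $\PP(W\notin\mathcal G)\le2de^{-c/h}$. We may assume that this is at most $1/4$, since the lemma is otherwise trivial.

Take $W\in\mathcal G$ and $\widetilde W\in[-8,8]^{\mathcal P}$, with any corresponding solutions $u$ and $\tilde u$. Subtracting their equations gives
\[
\sum(\alpha_i+\kappa_i)x_ix_i'(\tilde u-u)=\sum\alpha_ix_i(\widetilde W_i-W_i),
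\]
where $\alpha_i,\kappa_i\in[0,1]$ are difference quotients of $\psi$ and $\chi$, with the convention $0/0=1$. Let $i$ be good. If $\max(|x_i'u|,|x_i'\tilde u|)\ge2$, then $\kappa_i\ge1/3$. Otherwise $1.5<|W_i-x_i'u|<6.5$ and $|\widetilde W_i-x_i'\tilde u|<10$. As $\psi$ has slope one on $\pm[1,7]$, this gives $\alpha_i\ge1/33$. It follows that
\begin{equation}\label{lip}
|\tilde u-u|\le(33/c_1)\,|\widetilde W-W| .
\end{equation}
In particular, (\ref{oracle}) has a unique solution when $W\in\mathcal G$.

Fix $j\le N$. By symmetry, the set $A$ of those $\xi$ for which $W\in\mathcal G$ and $x_j'u(W)\le0$ has probability at least $1/4$. By (\ref{lip}) and $|x_j|^2\le h$, the event $x_j'u(W)>r$ forces $\mathrm{dist}(\xi,A)\ge c/\sqrt h$. Fact 3 and symmetry give $\PP(|x_j'u(W)|>r)\le8e^{-c/h}$.

Suppose finally that $W\in\mathcal G$ and $\max_j|x_j'u(W)|\le r<1$. By (\ref{same}), equation (\ref{piloteq}) at $\theta_0=\theta+u$ coincides with (\ref{oracle}) for all $u$ near $u(W)$. So $\theta+u(W)$ is an isolated solution of (\ref{piloteq}). The solution set is convex, and hence $\theta_0=\theta+u(W)$. $\blacksquare$

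\bigskip
\noindent{\bf Proof of Theorem \ref{main}.}
It suffices to prove the result for $\varepsilon\le1/8$, with $3\varepsilon$ in place of $\varepsilon$ in the conclusion. We use the constants (\ref{const}), choosing $C_1$ large first and then $c$ small. Since $h\ge1/N$, a small $c$ also makes $N$ large. In particular, we may assume that $L\ge L_0$ and
\begin{equation}\label{hsmall}
16L^2h\le\rho v_* .
\end{equation}

\medskip
\noindent{\it The blocks and the pilot.} Assign each subject independently to the pilot block with probability $\rho$, and to each burn-in block with probability $\rho/L$. By Fact 1, the requirements of Step 1 fail with probability at most $2d(L+1)e^{-\rho/(12Lh)}<1/2$. A valid split can therefore be found by repeated trials, and we fix one.

Let $\vartheta=\theta-\theta_0$ and $u_i=\vartheta'x_i$. By Lemma \ref{pilot}, $\max_i|u_i|\le b/32$ except with probability $CNe^{-c_2/h}$. We condition on such a pilot. Then $v_i\ge v_*$. Since $\log V$ is 1-Lipschitz and $b\le\varepsilon$, also
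\[
(1-3\varepsilon)V(\theta'x_i)\le\omega_i\le V(\theta'x_i).
\]
The outcomes outside the pilot block remain independent, with success probabilities $(p_i)_{u_i}$.

\medskip
\noindent{\it Control of the precision.} Within a block, let $\Delta_j=\sum_{i\le j}(\tau_i-\rho)x_ix_i'$, stopped if the filter aborts. Lemma \ref{step}(i) holds for every input, and $|x_i|^2\le h$. By Jensen's inequality, the matrices $(\lambda/h)(\tau_i-\rho)x_ix_i'$ thus satisfy the condition of Fact 2. Except with probability $(L+1)de^{-\lambda L}$, we have
\begin{equation}\label{delta}
\Delta_j\preceq LhI\qquad\text{for all }j\text{ and all blocks.}
\end{equation}
As $\rho\le\varepsilon v_i$, the precision after $j$ subjects of a block then satisfies
\[
K=K_0+\sum_{i\le j}(v_i-\rho)x_ix_i'-\Delta_j\succeq LhI+(1-\varepsilon)\sum_{i\le j}v_ix_ix_i' .
\]
This gives $t\ge L$ at the next subject. At the end of a burn-in block it gives $K\succeq\rho v_*I/(4L)\succeq2K_0$, by (\ref{hsmall}).

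For the final block, let $H=\sum_{i\le N}v_ix_ix_i'\succeq v_*I$. Since $v_i\le1/4$, the other blocks contribute at most $\rho I\preceq\varepsilon H$ to this sum. At the end we therefore have $K\succeq(1-\varepsilon)^2H\succeq J$. So the filter does not abort on the event (\ref{delta}).

\medskip
\noindent{\it One update from the target law.} Fix $K$ and a subject with $t\ge L$. Suppose for the moment that $G$ has law $\mu_K=\NN(\vartheta,K^{-1})$. Then $a\sim\NN(u_i,1/t)$, and $a$ is independent of $G^\perp=G-taK^{-1}x_i$. The updated vector is $G^\perp+t\tilde aK^{-1}x_i$. Under the ideal law for $(\tau,m,\tilde a)$, and given $(\tau,m)$, this vector is Gaussian with mean $\vartheta$ and covariance
\[
K^{-1}-\frac{tw}{t+w}K^{-1}x_ix_i'K^{-1}=(K+wx_ix_i')^{-1}.
\]
Let $\bar\mu$ be this ideal joint law of $(\tau,m)$ and the updated vector. Let $\mathsf T$ be the actual kernel that produces them from $G$, with $Y_i$ averaged out. Lemma \ref{step}(ii) gives the inequality of measures
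\begin{equation}\label{dom}
\mu_K\mathsf T\le(1+\eta)\bar\mu .
\end{equation}

\medskip
\noindent{\it Control of the entropy.} For an arbitrary law $\nu$ of $G$, (\ref{dom}) and the data processing inequality yield
\begin{equation}\label{kl}
\KL(\nu\mathsf T\,\|\,\bar\mu)\le\KL(\nu\mathsf T\,\|\,\mu_K\mathsf T)+\log(1+\eta)\le\KL(\nu\,\|\,\mu_K)+\eta .
\end{equation}
Let $\mathcal H$ be the record of all pairs $(\tau_i,m_i)$ drawn so far. It determines $K$, and it determines whether the filter has aborted. Define
\[
\Phi=\EE\Big[\mathbf 1\{\text{not aborted}\}\ \KL\big(\mathrm{law}(G\mid\mathcal H)\,\|\,\mu_K\big)\Big].
\]
Initially $\Phi=\frac12\vartheta'K_0\vartheta=Lh\sum_iu_i^2\le N$.

Each outcome is used once, so the next one is independent of $(\mathcal H,G)$. We may thus apply (\ref{kl}) conditionally on $\mathcal H$. By the chain rule, its left side is at least the expected relative entropy of the updated vector from its new target, given the new pair $(\tau,m)$. Hence each update increases $\Phi$ by at most $\eta$.

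In Step 5 the noise can be added in two parts, with covariances $(2K_0)^{-1}-K^{-1}$ and $(2K_0)^{-1}$. The first does not increase the relative entropy, and the second halves it by Fact 4. The noise in Step 6 changes the target to $\mu_J$ and does not increase $\Phi$. At the end,
\[
\Phi\le N2^{-L}+N\eta .
\]

\medskip
\noindent{\it Conclusion.} The matrix $J$ depends only on the pilot. If $G\sim\mu_J$, then $Z\sim\NN(\mathbf X\theta,\mathrm{diag}(1/\omega_i))$. We apply Pinsker's inequality given $\mathcal H$, and then average over $\mathcal H$ and the pilot. This shows that the output is a Gaussian regression up to
\[
CNe^{-c_2/h}+(L+1)de^{-\lambda L}+\sqrt{N(2^{-L}+\eta)/2}.
\]
Since $d\le N$, this is at most $N^{-\gamma}$ for $C_1$ large and $c$ small. $\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{cc}.}
We have $D\ge\int x'\Sigma^{-1}x\,dQ=d$, so $N$ is large when $c$ is small. Let $N_1=\lceil(1-\varepsilon)N\rceil$, and draw independent Bernoulli$(n_1/N)$ labels $Y_1,\dots,Y_{N_1}$. Let $X_i$ be the next unused case if $Y_i=1$, and the next unused control otherwise. We apply the filter to these pairs. If a sample runs out, or the leverage condition of Theorem \ref{main} fails, we keep all subjects with $\omega_i=1$ and $Z_i=0$.

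For the analysis, extend both samples to infinite i.i.d.\ sequences. The pairs $(X_i,Y_i)$ are then i.i.d., with $X_i\sim Q$ and $\PP(Y_i=1\mid X_i)=\sigma(\theta'X_i)$. Since $n_1/N=\int\sigma(\theta'x)\,dQ$ lies in $[\sigma(-B),\sigma(B)]$, Hoeffding's inequality shows that the extension is used with probability at most $2e^{-c_3N}$.

By Fact 1 and Assumption 1, except with probability $4de^{-c_3N/D}$,
\[
\sum_iX_iX_i'\succeq\tfrac12N_1\Sigma,\qquad\sum_iV(\theta'X_i)X_iX_i'\succeq(1-\varepsilon)^2\II .
\]
On this event $h\le2D/N_1$. Theorem \ref{main} therefore applies conditionally on the covariates, with exponent $\gamma+1$, and gives $J\succeq(1-\varepsilon)^3\II$. The exceptional probabilities, counted twice, add up to at most $N^{-\gamma}$ for small $c$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. $\blacksquare$

\bigskip
\noindent{\bf Proof of Corollary \ref{cor}.}
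Part (iii) follows from the definition of total variation. For the other parts we pass to the model (\ref{gauss}) and to the event $J\succeq(1-\varepsilon)\II$, at a total cost of $2N^{-\gamma}$. Given the covariates and weights, we then have $\widehat\theta\sim\NN(\theta,J^{-1})$, which proves (i).

Since $\II\succeq V(B)N\Sigma$, each $(\widehat\theta-\theta)'(x-x_0)$ is centered normal with variance at most $CD/N$. A union bound proves (ii), because $D\log N/N$ is bounded.

For (iv), multiply row $i$ by $\sqrt{\omega_i}$ and project onto the orthogonal complement of the intercept column. The result is a linear model with standard Gaussian errors, a design of full column rank and, for small $c$, at least $2M$ rows. In every such model knockoff$+$ has false discovery rate at most $\alpha$ (Barber and Cand\`es, 2015, Theorem 2). The false discovery proportion lies in $[0,1]$, so (iv) follows. $\blacksquare$

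\bigskip
\noindent{\bf Proof of Theorem \ref{conv}.}
Let $\sum x_ix_i'=I$ and $H_\theta=\sum V(\theta'x_i)x_ix_i'\succeq v_*I$. We may assume that $\varepsilon\le1/8$ and $P\succeq(1+8\varepsilon)H_\theta$, and we use the constants (\ref{const}). Given $\Gamma\sim\NN(\theta,P^{-1})$, draw an independent $\xi\sim\NN(0,P^{-1})$ and put
\[
\theta_0=\Gamma+\sqrt{\tfrac{1-\varepsilon}{\varepsilon}}\,\xi,\qquad G=\Gamma-\sqrt{\tfrac{\varepsilon}{1-\varepsilon}}\,\xi-\theta_0,\qquad K=(1-\varepsilon)P .
\]
Given $\theta_0$, the vector $G$ has exactly the law $\NN(\theta-\theta_0,K^{-1})$. Each $(\theta_0-\theta)'x_i$ is centered normal with variance at most $h/\rho$. All of them are thus at most $b/32$ in modulus, except with probability $2Ne^{-c_4/h}$. We condition on such a $\theta_0$.

For each subject in turn, apply the Reverse Step with $p_i=\sigma(\theta_0'x_i)$, followed by (\ref{update}). Abort if $t<L$. If $x_i=0$, toss a fair coin instead. As before, (\ref{delta}) holds except with probability $de^{-\lambda L}$. Also $v_i+\rho\le(1+\varepsilon)e^\varepsilon V(\theta'x_i)\le(1+3\varepsilon)V(\theta'x_i)$. On (\ref{delta}) we therefore always have
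\[
K\succeq(1-\varepsilon)P-(1+3\varepsilon)H_\theta-LhI\succeq(3\rho-Lh)I\succeq LhI,
\]
provided that $Lh\le\rho$. So there is no abort on this event.

The argument for (\ref{dom}) applies to the Reverse Step as well. Under its ideal law the new outcome is Bernoulli$(\sigma(\theta'x_i))$ whatever the past. Given all outcomes and pairs drawn so far, the new $G$ again has its target law. By induction, for every $A\subseteq\{0,1\}^N$,
\[
\PP(\text{no abort, and the output is in }A)\le(1+\eta)^N\,\PP_\theta(Y\in A).
\]
The total variation distance is thus at most $2Ne^{-c_4/h}+de^{-\lambda L}+(1+\eta)^N-1$. This is below $N^{-\gamma}$ for $C_1$ large and $c$ small. $\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{lower}.}
Let $d_0$ be the largest power of two not exceeding $Cn/\log n$, and let $T=n/d_0\le(2/C)\log n$. Take a Hadamard matrix $(e_{jl})$ of order $d_0$, with columns $l=0,\dots,d_0-1$ and $e_{j0}=1$. For a control, the first $d_0$ components form a uniformly chosen row. For a case, row $j$ is chosen with probability proportional to $\ell_j\in[1,1+a]$, where $a=\min(1,B)$. In both groups the remaining covariates are independent fair signs.

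The Hadamard matrix is invertible, so (\ref{model}) holds, with $|\theta'x|\le\log(1+a)\le B$. The controls alone ensure that $\Sigma\succeq I/2$. Moreover,
\[
\beta_1=\frac1{d_0}\sum_je_{j1}\log\ell_j .
\]

Let $\kappa=1/\{8\log(8e/a)\}$ and $k=\lfloor\kappa\log n\rfloor$. Let the probability measures $\mu_+$ and $\mu_-$ put mass $2^{1-k}\binom ki$ at $1+ai/k$, for even and for odd $i\in\{0,\dots,k\}$ respectively. For a smooth function $F$, the integral $\int F\,d(\mu_+-\mu_-)$ is a $k$th finite difference. It equals $\pm2^{1-k}(a/k)^k$ times a weighted average of $F^{(k)}$ over $[1,1+a]$. For $F=\log$, its modulus $\Delta$ satisfies
\[
\Delta\ge2^{1-k}(a/k)^k(k-1)!\,2^{-k}\ge(a/(8e))^k\ge n^{-1/8}.
\]
Now let $F(\ell)$ be the probability mass function of the Poisson$(2T\ell)$ law. Each derivative is $2T$ times a first difference in the count, so $\|F^{(k)}\|_1\le(4T)^k$. The two Poisson mixtures are therefore within $(2T/k)^k$ in total variation. This is at most $n^{-2}$ when $C$ and $n$ are large.

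Define two priors under which the $\ell_j$ are independent. Under the first, $\ell_j\sim\mu_+$ if $e_{j1}=1$ and $\ell_j\sim\mu_-$ otherwise. Under the second, the two laws are interchanged. Independent Poisson$(2T\ell_j)$ counts of the rows then have mixture laws within $d_0/n^2$ of each other. Their total is at least $n$ except with probability $e^{-n/4}$, and in that event a random subsample of size $n$ has the law of the case rows. The rest of the data has a law that is free of the $\ell_j$. So the total variation distance between the two mixture laws of the data tends to zero.

Under the two priors, $\beta_1$ has means $\Delta/2$ and $-\Delta/2$, in some order, and variance at most $1/d_0=o(\Delta^2)$. Suppose that an estimator had error below $n^{-1/4}=o(\Delta)$ with probability above $2/3$ in every model. Its sign would then distinguish the two mixtures with error probabilities adding up to at most $2/3+o(1)$. This is a contradiction. $\blacksquare$

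\end{document}
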